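\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cH{\mathcal{H}}
\def\dd{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\allowdisplaybreaks

\begin{document}

\title{The Fastest Linear Regulators of Large Odd Order for a Reaction-Diffusion Equation with Delayed Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a linear time-invariant controller with $N$ states can regulate the left Neumann trace of a one-dimensional reaction-diffusion equation, stable or not, through a right Dirichlet control with delay $D$. Only the tracking error is measured, and the reference and the distributed disturbance are constant. For every odd $N$ and every $D\geq0$, we build a regulator from a Pad\'e approximant of the inverse plant. We prove that its closed-loop spectral abscissa is the largest real zero of an explicit Wronskian. We then prove that no regulator of the same order is faster if $N=1$, which is the Proportional Integral (PI) case, or if $N\geq N_0$ is odd and $D\geq N_0(\log N)^2/N$. Here $N_0$ depends only on the reaction coefficient and the length. For each positive delay, the nonconvex fixed-order problem is thus solved exactly at all large odd orders. For delays bounded away from zero, we also obtain a two-term asymptotic formula for the least order that achieves a given decay rate. The first term is $0.754\ldots$ times the product of the delay and the required spectral shift. The second is $2.474\ldots$ times the number of modes to be moved.
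\end{abstract}

\begin{IEEEkeywords}
Reaction-diffusion equation, input delay, output regulation, fixed-order control, Pad\'e approximation, total positivity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{State of the art}

An unstable reaction-diffusion equation can be stabilized from the boundary for any known input delay \cite{krstic,PT}. Lhachemi, Prieur and Tr\'elat \cite{LPT} added integral action and obtained setpoint regulation of the flux at the opposite end. Their controller reads the whole state and contains a predictor, so it is much more complex than an industrial PI loop. Finite-dimensional output feedback for parabolic equations goes back to \cite{curtain,sakawa} and was made constructive in \cite{KF}. Observer-based designs for regulation and for long delays followed in \cite{LP1,LP2}. Recent contributions include error feedback regulators \cite{LFW} and reduced-order controllers \cite{NP}. These theorems give sufficient conditions, which hold when a dimension is large enough. They do not identify the best controller of a given dimension. In practice, that controller is sought by local nonsmooth optimization \cite{AN}.

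Minimizing a spectral abscissa at fixed order is a nonconvex problem, and few global solutions are known. One concerns polynomials subject to a single affine constraint \cite{BGMO}. For scalar retarded equations with one delay, a root of maximal multiplicity is the rightmost one \cite{MBN}. This property is called multiplicity-induced dominancy, and it is linked to the Pad\'e table of the exponential \cite{BMN}. Dominancy alone does not imply optimality \cite{MNBM}. The closest work to ours is \cite{BBIN}, on delayed feedback of finite-dimensional plants with real poles. It obtains dominancy from an integral representation, and necessary conditions by differentiating the characteristic function. We borrow both ideas. Exact conditions for simple controllers and all-pole delay plants with one unstable pole are given in \cite{LWX}.

Here the poles of the controller are free, and the plant has infinitely many modes. The number of modes that must be moved grows without bound with the decay rate. To our knowledge, the fixed-order optimum has not been determined in this setting.

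\subsection{Investigated control problem}

Given $L>0$, a real $c\in L^\infty(0,L)$ and $D\geq0$, we study the plant of \cite{LPT},
\begin{equation}\label{plant}
y_t=y_{xx}+c(x)y+d(x),\qquad y(t,0)=0,\qquad y(t,L)=u(t-D).
\end{equation}
The reference $r\in\R$ and the disturbance $d\in L^2(0,L)$ are constant in time. The measurement is $e(t)=y_x(t,0)-r$. A controller of order $N$ is a real system
\begin{equation}\label{ctrl}
\dot\zeta=A_c\zeta+B_ce,\qquad u=C_c\zeta+D_ce,\qquad \zeta(t)\in\R^N .
\end{equation}
The initial data are $y(0)\in L^2(0,L)$, $\zeta(0)$, and a $C^1$ input history on $[-D,0]$. We say that \eqref{ctrl} \emph{regulates at rate} $\omega>0$ if, for all $r$ and $d$, the loop has an equilibrium $(y_e,\zeta_e)$ with $e=0$ such that every solution satisfies
\begin{equation*}
\|y(t)-y_e\|_{L^2}+\|\zeta(t)-\zeta_e\|+|e(t)|=O(e^{-\omega t}),\qquad t\to+\infty .
\end{equation*}
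Our objective is to maximize $\omega$ for a given $N$. We prove three results.
\begin{enumerate}
\item For every odd $N$ and every $D\geq 0$, an explicit controller has spectral abscissa $\sigma_N$, the largest real zero of the Wronskian \eqref{wronskian} (Theorem~\ref{thm1}). For $N=1$ it is an optimal PI controller.
\item This controller is optimal among all regulators of order $N$ if $N\geq N_0(c,L)$ is odd and $D\geq N_0(\log N)^2/N$ (Theorem~\ref{thm2}). This is the main result.
\item Let $\lambda_1$ be the largest open-loop eigenvalue and let $\Omega=\omega+\max(\lambda_1,0)$. For $D\geq D_0>0$ and $D\Omega\to\infty$, the least order that regulates at rate $\omega$ is
\begin{equation*}
0.754\ldots\,D\Omega+2.474\ldots\,\frac{L\sqrt\Omega}{\pi}+O\big((D\Omega)^{5/12}\log(D\Omega)\big)
\end{equation*}
(Corollary~\ref{cor2}). Up to $O(1)$, $L\sqrt\Omega/\pi$ is the number of modes slower than $e^{-\omega t}$.
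\end{enumerate}
We do not determine the exact optimum for even $N$, nor for odd $N\geq3$ outside the range in 2).

The proofs use the fact that this plant has real poles and no zeros. Differentiating the characteristic function eliminates the numerator of the controller. Each mode of the plant then becomes an orthogonality condition against a spline. A correlation inequality for totally positive densities lets us treat all these conditions at once.

Section~\ref{sec:design} constructs the controller. Its stability and optimality are studied in Sections~\ref{sec:stab} and~\ref{sec:opt}, and the least order in Section~\ref{sec:order}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes.

\section{Control design strategy}\label{sec:design}

All polynomials are real, and $x_+=\max(x,0)$. For an entire function $f\not\equiv0$, we set $\alpha(f)=\sup\{\Re s: f(s)=0\}$. Integrals without bounds are over $\R$.

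\subsection{Characteristic function}

Let $\lambda_1>\lambda_2>\cdots$ be the Dirichlet eigenvalues of $\partial_{xx}+c$. Let $\varphi(\cdot,s)$ solve $\varphi''+c\varphi=s\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and set $\chi(s)=\varphi(L,s)$. It is classical that $\chi$ is entire of order $1/2$, that its zeros are simple and are the $\lambda_j$, and that
\begin{equation}\label{weyl}
\lambda_j=-\frac{\pi^2j^2}{L^2}+O(1),\qquad \chi(s)\sim\frac{e^{L\sqrt s}}{2\sqrt s},
\end{equation}
the latter as $|s|\to\infty$ in any right half-plane. The transfer function of the plant is $e^{-Ds}/\chi(s)$. With $K(s)=C_c(sI-A_c)^{-1}B_c+D_c$, the characteristic function of the loop is
\begin{equation*}
\Delta(s)=\det(sI-A_c)\big(e^{Ds}\chi(s)-K(s)\big).
\end{equation*}
The following standard fact is proved in the Appendix.

\begin{lemma}\label{lem:time}
Let $\omega>0$. If $\det A_c=0$ and $\alpha(\Delta)<-\omega$, then \eqref{ctrl} regulates at rate $\omega$. If it regulates at rate $\omega$, then $\det A_c=0$ and $\alpha(\Delta)\leq-\omega$.
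\end{lemma}

We therefore call \eqref{ctrl} a \emph{regulator} when $\det A_c=0$. In that case $K=-Q/(sP)$ and
\begin{equation*}
\Delta=PF+Q,\qquad F(s)=s\,e^{Ds}\chi(s),
\end{equation*}
where $P$ is monic of degree $N-1$ and $\deg Q\leq N$. Every such pair $(P,Q)$ can be realized. The quantity to be determined is
\begin{equation*}
\alpha_N=\inf_{P,Q}\ \alpha(PF+Q).
\end{equation*}
Adding a fast decoupled state shows that $\alpha_{N+1}\leq\alpha_N$. We denote by $\tau_1\geq\tau_2\geq\cdots$ the zeros of $F$, namely $0$ and the $\lambda_j$. One of them is double if $0$ is an eigenvalue.

\subsection{Elimination of the numerator}

The function $H_P=(PF)^{(N+1)}=\Delta^{(N+1)}$ does not depend on $Q$.

\begin{lemma}\label{lem:GL}
Let $P\neq0$, $\deg P\leq N-1$ and $\deg Q\leq N$.
\begin{itemize}
\item[(i)] We have $\alpha(H_P)\leq\alpha(PF+Q)$.
\item[(ii)] If $P$ has $2l$ nonreal zeros, then each real zero of $H_P$ has multiplicity at most $2l+1$.
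\end{itemize}
\end{lemma}

\textbf{Proof:}
Keep $M$ factors in the Hadamard product of $\chi$, and replace $e^{Ds}$ by $(1+Ds/M)^M$. This gives polynomials $\tilde F_M$ with real zeros that converge locally uniformly to $F$.

(i) Let $\sigma>\alpha(PF+Q)$. Choose $j_0>N$ with $\tau_{j_0}<\sigma$, and let $U=\prod_{j\leq j_0}(s-\tau_j)$. For large $M$, the zeros of $\tilde F_M/U$ are real and smaller than $\sigma$. Its modulus on $\Re s\geq\sigma$ is thus at least its modulus at $\sigma$, which has a positive limit. Hence $|P\tilde F_M|>|Q|$ in this half-plane, outside a disc independent of $M$. By uniform convergence on the disc, $P\tilde F_M+Q$ has no zero in the half-plane for large $M$. The theorems of Gauss--Lucas and Hurwitz give $\alpha(H_P)\leq\sigma$.

(ii) Let $\sigma$ be a real zero of $H_P$ of multiplicity $m$. The zeros of $PF$ have multiplicity at most $N+1$. So there is a largest $i\leq N$ such that $f=(PF)^{(i)}$ does not vanish at $\sigma$, and $f'/f$ vanishes there to order at least $m$. For small real $\delta$ of a suitable sign, $f'+\delta f$ then has at least $m-1$ nonreal zeros. By Rolle's theorem, $\partial_s$ and $\partial_s+\delta$ do not increase the number of nonreal zeros of a polynomial. Applying this to $P\tilde F_M$ and letting $M\to\infty$ gives $m-1\leq2l$. \qed

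\subsection{The Pad\'e regulator}

From now on $N$ is odd. We introduce the Wronskian
\begin{equation}\label{wronskian}
T_N(s)=\det\Big[\big(s^jF(s)\big)^{(N+1+i)}\Big]_{0\leq i,j\leq N-1}.
\end{equation}

\begin{lemma}\label{lem:T}
Every real zero $\sigma$ of $T_N$ is simple. At such a zero there is a unique pair $(P,Q)$, with $P$ monic of degree $N-1$ and $\deg Q\leq N$, such that
\begin{equation}\label{pade}
P(s)F(s)+Q(s)=O\big((s-\sigma)^{2N+1}\big).
\end{equation}
\end{lemma}

\textbf{Proof:}
The kernel of the matrix in \eqref{wronskian} consists of the $P$ for which $H_P$ vanishes to order at least $N$ at $\sigma$. By Lemma~\ref{lem:GL}(ii), such a $P\neq0$ has degree $N-1$, and the order is exactly $N$. Hence the kernel is a line. Then \eqref{pade} holds if and only if $P$ is its monic element and $-Q$ is the Taylor polynomial of degree $N$ of $PF$ at $\sigma$.

The first $N-1$ rows of the matrix are independent. Otherwise some $P\neq0$ of degree at most $N-2$ would give a zero of order at least $N-1$, although it has at most $N-3$ nonreal zeros. Now $T_N'$ is obtained by differentiating the last row. The new row does not annihilate the kernel, because $H_P^{(N)}(\sigma)\neq0$. Thus $T_N'(\sigma)\neq0$. \qed

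We show below that $T_N$ has a largest real zero $\sigma_N$. The \emph{Pad\'e regulator} of order $N$ is $K=-Q/(sP)$, where $(P,Q)$ is given by \eqref{pade} at $\sigma=\sigma_N$. Computing it requires one scalar root and one linear system.

\subsection{Truncated model}

Let $D_k=D+1/k$. Let $F_k$ be a constant multiple of $e^{D_ks}(s-1/k)\prod_{j<k}(s-\lambda_j)$, normalized so that $F_k\to F$ locally uniformly. We take $k\geq N+2$ so large that the zeros of $F_k$ are simple. While $k$ is fixed, we also denote them by $\tau_1>\cdots>\tau_k$. Set
\begin{equation*}
\cH=\{(PF_k)^{(N+1)}:\deg P\leq N-1\},\qquad \cS=\operatorname{span}\{(\tau_j-s)_+^N:1\leq j\leq k\}.
\end{equation*}
Let $H=e^{D_ks}U$ with $U$ a polynomial. Its $(N+1)$-fold primitive $\frac1{N!}\int(s-v)_+^NH(v)\dd v$ is $e^{D_ks}$ times a polynomial of the same degree. Requiring this primitive to vanish at the $\tau_j$ gives
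\begin{equation*}
\cH=\Big\{H=e^{D_ks}U:\ \deg U\leq N-1+k,\ \ \int HB=0\ \text{ for all }B\in\cS\Big\}.
\end{equation*}

We call the $\tau_j$ knots. The span of the truncated powers at any $l$ knots has three classical properties.
\begin{itemize}
\item[(S1)] Its elements have at most $l-1$ sign changes. Indeed, they vanish near $+\infty$, so differentiation does not decrease the number of sign changes, and it leads to a step function with $l$ steps.
\item[(S2)] Given at most $l-1$ distinct points $v_i$, it contains some $B\neq0$ with $B(s)\prod_i(s-v_i)\geq0$ on $\R$. On a compact interval, this holds for every $l$-dimensional space of continuous functions satisfying (S1) \cite{JK}. One passes to $\R$ by normalizing and taking a limit. Unused points can be placed beyond the knots.
\item[(S3)] If $e^{D_ks}U$, with $U\neq0$, is orthogonal to this span, then $U$ changes sign at least $l$ times to the left of the largest of the $l$ knots. This follows from (S2).
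\end{itemize}

\begin{lemma}\label{lem:G}
Let $A\neq0$ be a polynomial of degree at most $N-1$ that is nonnegative on $\R$.
\begin{itemize}
\item[(i)] There is a unique monic $G_A$ of degree at most $k$ with $e^{D_ks}AG_A\in\cH$. It has $k$ simple real zeros $\mu_1(A)>\cdots>\mu_k(A)$, which depend smoothly on $A$. Moreover $\mu_j<\tau_j$ and $\mu_1>\tau_{N+2}$.
\item[(ii)] Let $A_\sigma=(s-\sigma)^{N-1}$. The equation $\mu_1(A_\sigma)=\sigma$ has a unique real solution $\sigma^{(k)}$. As $k\to\infty$, it converges to the largest real zero $\sigma_N$ of $T_N$.
\end{itemize}
\end{lemma}

\textbf{Proof:}
(i) By (S3), no nonzero polynomial of degree less than $k$ satisfies the $k$ orthogonality conditions. Thus $G_A$ solves an invertible linear system. Applying (S3) to $\tau_j,\ldots,\tau_k$ gives the real zeros and $\mu_j<\tau_j$. The corresponding $PF_k$ vanishes at $\tau_1,\ldots,\tau_{N+2}$, so its derivative of order $N+1$ changes sign between these points.

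(ii) The function $\mu_1(A_\sigma)-\sigma$ is positive for $\sigma\leq\tau_{N+2}$ and negative for $\sigma\geq\tau_1$. At one of its zeros, the $\sigma$-derivative of $e^{D_ks}A_\sigma G_{A_\sigma}$ belongs to $\cH$. This derivative is $e^{D_ks}A_\sigma$ times the polynomial
\begin{equation*}
\partial_\sigma G_{A_\sigma}-(N-1)G_{A_\sigma}/(s-\sigma),
\end{equation*}
which has degree less than $k$ and is therefore zero. Evaluating at $s=\sigma$ gives $\partial_\sigma(\mu_1-\sigma)=-N$. So the zero is unique.

The Wronskian \eqref{wronskian} formed with $F_k$ vanishes at a real $\sigma$ exactly when $G_{A_\sigma}(\sigma)=0$. Hence $\sigma^{(k)}$ is its largest real zero. The sequence $\sigma^{(k)}$ is bounded, and its limit points are zeros of $T_N$. Conversely, each real zero of $T_N$ is simple, so it is a limit of real zeros of the truncated Wronskians. It is thus at most $\liminf\sigma^{(k)}$. \qed

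\section{Stability analysis}\label{sec:stab}

Condition \eqref{pade} places $2N+1$ closed-loop eigenvalues at $\sigma_N$. Our first theorem states that none of the infinitely many others lies to their right.

\begin{theorem}\label{thm1}
For every $D\geq0$ and every odd $N$, the Pad\'e regulator of order $N$ satisfies $\alpha(\Delta)=\sigma_N$. In particular, it regulates at every rate $\omega$ with $0<\omega<-\sigma_N$.
\end{theorem}

For $N=1$ we have $T_1=H_P=F''$. Lemma~\ref{lem:GL}(i) then settles the case of PI controllers $K(s)=k_P+k_I/s$.

\begin{corollary}\label{cor1}
For every $D\geq0$, $\alpha_1$ equals the largest real zero $\sigma_1$ of $F''$. A PI controller regulating at a positive rate exists if and only if $\sigma_1<0$. The gains $k_P=F'(\sigma_1)$ and $k_I=F(\sigma_1)-\sigma_1F'(\sigma_1)$ are optimal.
\end{corollary}

\textbf{Proof of Theorem~\ref{thm1}:}
We first claim that
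\begin{equation}\label{grace}
\int_0^1t^N(1-t)^N\prod_{i=1}^l(1+tw_i)\dd t\neq0\qquad\text{if }\Re w_i>0\text{ for all }i.
\end{equation}
The integral is symmetric and affine in each $w_i$. The Grace--Walsh--Szeg\H{o} theorem \cite{RS} states that any value taken by such a function on a product of copies of a half-plane is also taken on its diagonal. We may thus assume that $w_i=v-1$ for all $i$, with $|v|>1$. The integral is then a positive multiple of
\begin{equation*}
\sum_{j=0}^l\binom{N+j}{j}\binom{N+l-j}{l-j}v^j .
\end{equation*}
For $v=e^{2\mathrm{i}\theta}$, this sum equals $e^{\mathrm{i}l\theta}C_l^{(N+1)}(\cos\theta)$, where $C_l^{(N+1)}$ is the Gegenbauer polynomial. The latter has $l$ distinct zeros in $(-1,1)$. So all zeros of the sum lie on $|v|=1$, and \eqref{grace} follows.

Let $P_k$ correspond to $e^{D_ks}A_\sigma G_{A_\sigma}\in\cH$ at $\sigma=\sigma^{(k)}$. Let $-Q_k$ be the Taylor polynomial of degree $N$ of $P_kF_k$ at that point. With $z=s-\sigma^{(k)}$, Taylor's formula shows that $P_kF_k+Q_k$ is a nonzero multiple of
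\begin{equation*}
z^{2N+1}\int_0^1t^N(1-t)^Ne^{D_ktz}\prod_{j=2}^k\Big(1+\frac{tz}{\sigma^{(k)}-\mu_j}\Big)\dd t .
\end{equation*}
Write $e^{D_ktz}=\lim_M(1+D_ktz/M)^M$. By \eqref{grace} and Hurwitz's theorem, this function has no zero with $\Re z>0$.

After normalization, a subsequence of $(P_k,Q_k)$ converges to a nonzero solution of \eqref{pade} at $\sigma_N$. By the proof of Lemma~\ref{lem:T}, this limit is a multiple of the Pad\'e pair. A second use of Hurwitz's theorem completes the proof. \qed

\section{Optimality analysis}\label{sec:opt}

\subsection{Main optimality result}

\begin{theorem}\label{thm2}
There is a constant $N_0$, depending only on $c$ and $L$, with the following property. If $N\geq N_0$ is odd and
\begin{equation}\label{range}
D\geq N_0\frac{(\log N)^2}{N},
\end{equation}
then $\alpha_N=\sigma_N$. That is, the Pad\'e regulator minimizes the spectral abscissa among all regulators of order $N$.
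\end{theorem}

For fixed $D>0$, condition \eqref{range} holds for all large $N$. By monotonicity, we then have $\sigma_{N+2}\leq\alpha_{N+1}\leq\sigma_N$. So the least order for any large rate is determined to within one state.

By Lemma~\ref{lem:GL}(i), it will suffice to prove that $\alpha(H)\geq\sigma^{(k)}$ for all nonzero $H\in\cH$.

\subsection{Preliminary lemmas for the proof of Theorem~\ref{thm2}}

By Hurwitz's theorem, $\alpha$ is lower semicontinuous on the unit sphere of $\cH$. It therefore has a minimum $\sigma^*\leq\sigma^{(k)}$. In the spirit of \cite{BGMO}, we first move as many zeros as possible to the critical line.

\begin{lemma}\label{lem:min}
Let $\mathcal A$ be the set of polynomials $A$ as in Lemma~\ref{lem:G} whose zeros all lie on $\Re s=\sigma^*$. Then $\min_{A\in\mathcal A}\mu_1(A)=\sigma^*$.
\end{lemma}

\textbf{Proof:}
Write a minimizer of $\alpha$ as $e^{D_ks}U_0U_1$ with $U_0,U_1$ monic. Here $U_0$ has its zeros on the line and $U_1$ has its zeros strictly to the left. Let $l=\deg U_1$.

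The case $l=k$ is impossible. To see this, consider the $k$ conditions $e^{D_ks}U_0U\perp\cS$ on polynomials $U$ of degree at most $k$. If they were dependent, some $U_0B$ with $B\in\cS\setminus\{0\}$ would have at least $k+1$ sign changes. But $U_0$ has at most one, and $B$ has at most $k-1$. The solutions thus form a line, which varies continuously when $U_0(s)$ is replaced by $U_0(s+\delta)$. For small $\delta>0$ we obtain an element of $\cH$ with $\alpha<\sigma^*$, which is absurd. In particular, $\mu_1(A)\geq\sigma^*$ on $\mathcal A$.

Now choose a minimizer with the least $l$, and suppose that $l>k$. The solutions $U$ of degree at most $l$ then form a space of dimension at least two. Join $U_1$ to $-U_1$ in this space by a path avoiding $0$. The path must leave the open set of polynomials with positive coefficient of $s^l$ and all zeros in $\Re s<\sigma^*$. At the first exit point, all zeros lie in $\Re s\leq\sigma^*$, and fewer than $l$ lie strictly to the left. This contradicts the choice of $l$.

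Hence $l\leq k-1$. Since $U_0U_1$ changes sign at least $k$ times, $U_1$ has $k-1$ simple real zeros and $U_0=(s-\sigma^*)A$ with $A\in\mathcal A$. Thus $\mu_1(A)=\sigma^*$. \qed

It remains to show that the zeros of a minimizing $A$ coalesce. The space variable of \eqref{plant} is no longer needed. For $\sigma=\sigma^*$ or $\sigma=\sigma^{(k)}$, we set
\begin{equation*}
x=\frac{D_k(s-\sigma)}{2N},\qquad t_j=\frac{D_k(\tau_j-\sigma)}{2N},\qquad p=t_1 .
\end{equation*}
We express $\cS$ and the $\mu_j$ in the variable $x$. In both cases we are dealing with a function
\begin{equation}\label{crit}
H(x)=xA(x)G(x)e^{2Nx}\perp\cS,\qquad G(x)=\prod_{j=2}^k(x-\mu_j),\qquad \mu_j<\min(0,t_j).
\end{equation}
Here $A$ is even and monic, has only imaginary zeros, and has degree at most $N-1$. Also $t_{N+2}<0<p$.

The next lemma controls the sign of an oscillating integral that involves all the modes. It holds for every odd $N$ and every $D\geq0$.

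\begin{lemma}\label{lem:adj}
Under \eqref{crit}, there is $B^*\in\cS$, positive on $[0,p)$, such that
\begin{align}
&\int xA(x)q(x)B^*(x)e^{2Nx}\dd x=0 &&\text{for all polynomials $q$ with }\deg q\leq k-1,\label{adj}\\
&\int_{-\infty}^{\xi}HB^*\leq0 &&\text{for all }\xi\leq0.\label{cum}
\end{align}
\end{lemma}

We use the following results of \cite{KR}. Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. A function $f\geq0$ is called MTP$_2$ if $f(z)f(\tilde z)\leq f(z\vee\tilde z)f(z\wedge\tilde z)$. Products and marginals of MTP$_2$ functions are MTP$_2$. If two probability densities satisfy $f_1(z)f_2(\tilde z)\leq f_1(z\wedge\tilde z)f_2(z\vee\tilde z)$, then $\int gf_1\leq\int gf_2$ for every bounded nondecreasing $g$.

\textbf{Proof:}
Let $w=|x|Ae^{2Nx}$. The form $\int\operatorname{sgn}(x)\,qBw$ pairs the polynomials of degree less than $k$ with $\cS$, and $G$ lies in its left kernel. Both spaces have dimension $k$, so some $B^*\neq0$ satisfies \eqref{adj}.

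For $z_1>\cdots>z_k$, let $V(z)=\prod_{i<j}(z_i-z_j)$ and $S(z)=\det[(t_i-z_j)_+^N]$. Extend both by zero. The function $V$ is MTP$_2$, because each factor $(z_i-z_j)_+$ is. For decreasing tuples, $\det[1_{z_j<t_i}]$ is the indicator of $t_1>z_1\geq t_2>z_2\geq\cdots$, a set stable under $\vee$ and $\wedge$. By the Cauchy--Binet formula, $S$ is a positive multiple of the composition of $N+1$ such kernels. Hence $S$ is nonnegative and MTP$_2$.

Consider the form $\int_{-\infty}^0qBw$. In the bases $x^{k-1},\ldots,1$ and $(t_i-x)_+^N$, its determinant is
\begin{equation*}
\mathcal Z=\int_{(-\infty,0)^k}V(z)S(z)\prod_{i=1}^kw(z_i)\dd z .
\end{equation*}
At most $N+1$ knots are nonnegative, so the truncated powers are independent on $(-\infty,0)$. Thus $\mathcal Z>0$. Inverting the matrix of the form gives a kernel $\Pi(x,y)$, polynomial of degree less than $k$ in $x$ and in $\cS$ as a function of $y$, such that
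\begin{equation*}
\int_{-\infty}^0\Pi(x,\cdot)qw=q(x),\qquad\int_{-\infty}^0B\,\Pi(\cdot,y)w=B(y).
\end{equation*}
Expansion in cofactors gives, for $x,y\geq0$, the usual formula for biorthogonal ensembles \cite{borodin}:
\begin{equation}\label{kernel}
\Pi(x,y)=\frac1{\mathcal Z}\int_{(-\infty,0)^{k-1}}V(x,z')S(y,z')\prod_{i=2}^kw(z_i)\dd z',\qquad z'=(z_2,\ldots,z_k).
\end{equation}
This is positive when $y<p$, by the same independence.

By \eqref{crit} and \eqref{adj}, for all real $x,y$,
\begin{equation}\label{eig}
G(x)=\int_0^p\Pi(x,\cdot)Gw,\qquad B^*(y)=\int_0^pB^*\,\Pi(\cdot,y)w .
\end{equation}
Thus $|B^*(y)|\leq\int_0^p|B^*|\Pi(\cdot,y)w$ on $(0,p)$. Integrating against the positive function $Gw$ gives the same value on both sides. So equality holds, and $B^*$ has one sign on $(0,p)$. By \eqref{eig}, we may take $B^*>0$ on $[0,p)$.

On $(-\infty,0)$ we have $HB^*=-GB^*w$. By \eqref{eig}, inequality \eqref{cum} follows once we show that
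\begin{equation*}
E(x,y)=\int_{-\infty}^\xi\Pi(x,v)\Pi(v,y)w(v)\dd v\geq0,\qquad 0<x,y<p .
\end{equation*}
Multiply $w$ by $e^\delta$ on $(-\infty,\xi)$. Differentiating the inverse matrix gives $\partial_\delta\Pi=-E$ at $\delta=0$. Differentiating \eqref{kernel} gives $\partial_\delta\log\Pi=m'-m$. Here $m'$ and $m$ are the mean numbers of coordinates below $\xi$, for the probability densities proportional to the integrands of \eqref{kernel} and of $\mathcal Z$ respectively.

Let $f_2(z')$ be the first of these densities, and let $f_1(z')$ be the second conditioned on $z_1$. Since $z_1<\min(x,y)$ and $V,S$ are MTP$_2$, the comparison theorem applies to $f_1,f_2$. The number of coordinates below $\xi$ is nonincreasing, so $m'\leq m$. Hence $E\geq0$. \qed

We now turn to quantitative estimates. The letter $C$ denotes positive constants depending only on $c$ and $L$. Let $\nu=1+\sqrt{N/D}$. Under the assumptions of Theorem~\ref{thm2}, we have $\nu\log N\leq\varepsilon N$, where $\varepsilon$ is as small as we wish when $N_0$ is large. By \eqref{weyl}, for $y\geq0$,
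\begin{equation}\label{count}
n(y):=\#\{j:p-t_j\leq y\}=\min\Big(k,\ \frac L\pi\sqrt{\frac{2Ny}{D_k}}+O(1)\Big)\leq C(1+\nu\sqrt y).
\end{equation}
The gaps between the $\lambda_j$ are bounded below. So by \eqref{range}, $t_j-t_{j+1}\geq N^{-2}$ except possibly for one \emph{close pair}, which is created by the integrator.

Given a set $\mathcal J$ of consecutive indices, we write the splines with these knots as $B=\sum_{j\in\mathcal J}a_j\beta_j$. Here $\beta_j=(t_j-x)_+^N$, with one exception. If the close pair $j,j+1$ lies in $\mathcal J$, we take
\begin{equation*}
\beta_j=\frac{(t_j-x)_+^N-(t_{j+1}-x)_+^N}{t_j-t_{j+1}} .
\end{equation*}
Lemma~\ref{lem:tech} in the Appendix bounds each term $a_j\beta_j$ by the size of $B$ on a short interval.

For $t\in\R$, set
\begin{equation*}
\phi_t(x)=|x|(t-x)_+e^{2x},\quad R(t)=\sqrt{1+t^2},\quad X(t)=\frac{t-1-R(t)}2,\quad Z(t)=\frac{t-1+R(t)}2 .
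\end{equation*}
The maximum of $\phi_t$ on $x<0$ is at $X(t)$. This point increases with $t$, and its distance to $\min(0,t)$ lies in $(1/2,1]$. Since $(\log\phi_t)''=-x^{-2}-(t-x)^{-2}$, we have, uniformly in $t$,
\begin{equation}\label{laplace}
\frac{\phi_t(x)}{\phi_t(X(t))}\leq e^{-\min(\delta^2,\delta)/C}\quad(x<0),\qquad \frac{\phi_t(x)}{\phi_t(X(t))}\geq e^{-C\delta^2}\quad(\delta\leq1/4),
\end{equation}
where $\delta=|x-X(t)|$. For $t>0$, the maximum on $x>0$ is at $Z(t)$, and
\begin{equation*}
h(t):=\log\frac{\phi_t(Z(t))}{\phi_t(X(t))}=2R(t)+2\log\frac t{1+R(t)},\qquad h'(t)=\frac{2R(t)}t\geq2 .
\end{equation*}
The zero of $h$ is the Laplace limit $\ell=0.66274\ldots$. The same function governs the zeros of diagonal Pad\'e approximants of the exponential \cite{SV}.

\begin{lemma}\label{lem:star}
Assume \eqref{crit} with $A=x^{N-1}$ and $p\leq1$. Let $1\leq Y\leq\sqrt N$ satisfy $\Lambda:=\nu\sqrt Y\log N\leq\varepsilon N$. Let $B=\sum_{j\in\mathcal J}a_j\beta_j$, $X_j=X(t_j)$ and $J_j=[X_j-N^{-1/2},X_j]$. If $j\in\mathcal J$ and $t_j\geq-Y$, then for all real $x$,
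\begin{equation*}
|a_j\beta_j(x)H(x)|\leq e^{C\Lambda(1+|x-X_j|)}\Big(\frac{\phi_{t_j}(x)}{\phi_{t_j}(X_j)}\Big)^{N-1}\int_{J_j}|HB| .
\end{equation*}
\end{lemma}

\textbf{Proof:}
We have $J_j\subset[-4Y,-1/2]$. By \eqref{count} and $\mu_i<t_i$, at most $C\nu\sqrt Y$ knots and zeros of $G$ exceed $-8Y$. So $J_j$ contains an interval $I$ of length $N^{-2}$ at distance at least $N^{-2}$ from all of them. Let $\xi$ minimize $|H|$ on $I$. Then
\begin{equation*}
\Big|\frac{G(x)}{G(\xi)}\Big|\leq\prod_i\Big(1+\frac{|x-\xi|}{|\xi-\mu_i|}\Big)\leq e^{C\Lambda(1+|x-\xi|)} .
\end{equation*}
Indeed, each factor with $t_i>-8Y$ is at most $N^2(1+|x-\xi|)$. The other indices satisfy $|\xi-\mu_i|\geq|t_i|/2$ and $\sum1/|t_i|\leq C\nu$.

Multiply the bound of Lemma~\ref{lem:tech} by $|H(x)|$, and use $|H(\xi)|\int_I|B|\leq\int_I|HB|$. This gives the claim with $\xi$ in place of $X_j$. By \eqref{laplace}, replacing $\xi$ by $X_j$ only changes $C$. \qed

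\begin{lemma}\label{lem:p}
Under the assumptions of Theorem~\ref{thm2}, $p\geq0.65$ for $\sigma=\sigma^{(k)}$, and hence also for $\sigma=\sigma^*$.
\end{lemma}

\textbf{Proof:}
By (S2), choose $B\in\cS\setminus\{0\}$ with $BG\geq0$. Then $HB$ has the sign of $x$, so
\begin{equation}\label{balance}
\int_0^\infty|HB|=\int_{-\infty}^0|HB|=:M>0 .
\end{equation}
Suppose that $p<0.65$. Apply Lemma~\ref{lem:star} with $Y=1$ to each positive knot, and sum. We get $M\leq e^{C\varepsilon N+(N-1)h(0.65)}M$. This is false for small $\varepsilon$, because $h(0.65)<-0.04$. \qed

Let $y\geq p/2$. Then $y-\mu_j\geq\max(p,p-t_j)/2$, so \eqref{count} and Lemma~\ref{lem:p} give $\sum_j1/(y-\mu_j)\leq C\nu$. Therefore
\begin{equation}\label{Gbound}
|G(x)|\leq G(y)e^{C\nu|x-y|}\qquad(x\in\R,\ y\geq p/2).
\end{equation}

\subsection{End of proof of Theorem~\ref{thm2}}

Take $\sigma=\sigma^*$ and a minimizer $A$ from Lemma~\ref{lem:min}. Set
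\begin{equation*}
b=p-\frac15,\qquad \theta(y)=e^{-4y}\,\frac{p+y}{p-y}.
\end{equation*}
The function $\log\theta$ is convex on $[0,b]$ and vanishes at $0$. At $b$ it equals $\log(10p-1)-4p+0.8$, which is at most $-0.09$ for $p\geq0.65$. Hence $\theta(y)\leq e^{-0.09y/b}$ on $[0,b]$.

\emph{Step 1: reflection of $B^*$.}
By \eqref{adj}, $xB^*$ changes sign at least $k$ times. By (S1), $B^*$ thus has exactly $k-1$ sign changes, at points $0>\mu_2^*>\cdots>\mu_k^*$.

Let $f=B^*/(p-x)^N$ for $x<p$. We claim that $f$ is nondecreasing on $(\mu_2^*,p)$. Otherwise $f>0$ and $f'<0$ at some point of this interval. By the mean value theorem, $f'$ would then change sign at least $k-1$ times. But $(p-x)^{N+1}f'$ is a combination of the $k-1$ functions $(t_j-x)_+^{N-1}$, $j\geq2$, which contradicts (S1). It follows that
\begin{equation}\label{reflect}
0\leq B^*(-y)e^{-2Ny}\leq\theta(y)^NB^*(y)e^{2Ny},\qquad 0<y\leq\min(b,|\mu_2^*|).
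\end{equation}

Suppose that $|\mu_2^*|\leq b$, and take $q=\prod_{j\geq3}(x-\mu_j^*)$ in \eqref{adj}. The integrand is nonnegative outside $(\mu_2^*,0)$. For $0<y<|\mu_2^*|$ we have $0<q(-y)\leq q(y)$ and $A(-y)=A(y)$. By \eqref{reflect}, the contribution of $(\mu_2^*,|\mu_2^*|)$ is then positive, which is absurd. So \eqref{reflect} holds on all of $(0,b]$.

\emph{Step 2: a variation of $A$.}
Suppose that $A\neq x^{N-1}$. Then $A=(q_0+q_2x^2)\tilde A$ with $q_0>0$ and $q_2\geq0$. Here $\tilde A$ is even, has nonnegative coefficients, and has degree at most $N-3$. For small $\delta>0$, the polynomial $A_\delta=A+\delta(x^2-b^2)\tilde A$ still belongs to $\mathcal A$.

By \eqref{adj}, $\int AqB^*e^{2Nx}=m_0\,q(0)$ whenever $\deg q\leq k$, for some constant $m_0$. The choice $q=\prod_{j\geq2}(x-\mu_j^*)$ shows that $m_0>0$. Differentiate $\int A_\delta G_{A_\delta}B^*e^{2Nx}=0$ at $\delta=0$, and use $\partial_\delta G_{A_\delta}(0)=-G(0)\partial_\delta\mu_1$. We obtain
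\begin{equation}\label{var}
m_0\,G(0)\,\partial_\delta\mu_1=-\int\psi HB^*,\qquad \psi(x)=\frac{b^2-x^2}{q_0+q_2x^2}.
\end{equation}
We show next that $\int\psi HB^*>0$, which contradicts Lemma~\ref{lem:min}.

\emph{Step 3: sign of the variation.}
On $(-\infty,-b]$, the function $\psi$ increases to $0$. By \eqref{cum},
\begin{equation*}
\int_{-\infty}^{-b}\psi HB^*=-\int_{-\infty}^{-b}\psi'(\xi)\Big(\int_{-\infty}^\xi HB^*\Big)\dd\xi\geq0 .
\end{equation*}

Write $\psi HB^*=(b^2-x^2)\Theta$ with $\Theta=x\tilde AGB^*e^{2Nx}$. Since $|G(-y)|\leq G(y)$ for $y>0$, \eqref{reflect} gives $|\Theta(-y)|\leq\theta(y)^N\Theta(y)$ on $(0,b]$. With $I'=[b-0.015,\,b-0.01]$, we obtain
\begin{equation}\label{gain}
\int_{-b}^b\psi HB^*\geq\frac bC\min_{I'}\Theta>0 .
\end{equation}

Finally, let $x\in(b,p)$ and $y\in I'$. Apply Lemma~\ref{lem:tech} to $B^*$ on an interval $I\subset[b-0.02,\,b-0.015]$, with $\xi$ the left end of $I$. At most $C\nu$ knots lie to the right of $I$, and for them $(t_j-x)_+/(t_j-\xi)\leq(p-x)/(p-\xi)$. Also $B^*\leq(p-\xi)^Nf(y)$ on $I$, because $f$ is nondecreasing. Hence
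\begin{equation*}
B^*(x)\leq N^{C\nu}\Big(\frac{p-x}{p-y}\Big)^{N-1}B^*(y).
\end{equation*}
Moreover $x\tilde A(x)\leq(x/y)^{N-1}y\tilde A(y)$. On $[p-0.22,p)$ we have $(\log\phi_p)'\leq1/0.43+2-1/0.22<-0.2$. Together with \eqref{Gbound}, this gives
\begin{equation*}
\Theta(x)\leq N^{C\nu}\Big(\frac{\phi_p(x)}{\phi_p(y)}\Big)^{N-1}\Theta(y)\leq e^{C\varepsilon N-0.002(N-1)}\,\Theta(y).
\end{equation*}
Since $x^2-b^2\leq b$, the contribution of $(b,p)$ is smaller in modulus than the lower bound in \eqref{gain} when $N_0$ is large. Thus $\int\psi HB^*>0$.

\emph{Step 4: return to the full model.}
We have shown that $A=x^{N-1}$. By Lemma~\ref{lem:G}(ii), $\sigma^*=\sigma^{(k)}$.

Let $(P,Q)$ be any regulator of order $N$. For every large $k$, $(PF_k)^{(N+1)}$ has a zero $s_k$ with $\Re s_k\geq\sigma^{(k)}$. The zeros of $PF_k$ lie in a horizontal half-strip, unbounded to the left and independent of $k$. By polynomial approximation of the exponential and the Gauss--Lucas theorem, so do the $s_k$. They therefore accumulate at a zero of $H_P$ with real part at least $\sigma_N$. Lemma~\ref{lem:GL}(i) gives $\alpha(PF+Q)\geq\sigma_N$, and Theorem~\ref{thm1} shows that this value is attained. \qed

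\begin{remark}
The number $\sigma_N$ is nondecreasing in $D$. Indeed, increasing the delay corresponds in \eqref{var} to a positive multiple of $\psi=-x$, and $\int xHB^*>0$ by \eqref{cum}. By Lemma~\ref{lem:p}, if $N\geq N_0$ is odd and \eqref{range} fails, we still have $\sigma_N\leq\tau_1-1.3N^2/(N_0\log^2N)$. On the other hand, $\alpha_N\geq\tau_{N+2}$ by Lemma~\ref{lem:GL}(i) and Rolle's theorem. So for these short delays, including $D=0$, and for large odd $N$, the Pad\'e regulator achieves the best rate up to a factor $O(\log^2N)$.
\end{remark}

\section{Least order for a prescribed decay rate}\label{sec:order}

We now evaluate the optimum. Define
\begin{equation*}
\kappa=\int_0^\infty\frac{\mathrm{d}v}{\sqrt{1+\ell^2(1-v^2)^2}}=2.474\ldots,\qquad \Phi(\Omega)=\frac{D\Omega}{2\ell}+\kappa\,\frac{L\sqrt\Omega}\pi .
\end{equation*}

\begin{theorem}\label{thm3}
Let $D_0>0$. As $N\to\infty$ through odd values, uniformly in $D\geq D_0$,
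\begin{equation*}
\Phi\big(\max(\lambda_1,0)-\alpha_N\big)=N+O(N^{5/12}\log N).
\end{equation*}
\end{theorem}

The function $\Phi$ is increasing, and it is comparable to $D\Omega$ when $D\Omega\geq1$ and $D\geq D_0$. Since $\alpha_N$ is nonincreasing in $N$, Lemma~\ref{lem:time} gives the following consequence, in which orders of both parities are allowed.

\begin{corollary}\label{cor2}
Let $D\geq D_0>0$, $\omega>0$ and $\Omega=\omega+\max(\lambda_1,0)$. As $D\Omega\to\infty$, the least order of a controller \eqref{ctrl} that regulates at rate $\omega$ is
\begin{equation*}
\frac{D\Omega}{2\ell}+\kappa\,\frac{L\sqrt\Omega}\pi+O\big((D\Omega)^{5/12}\log(D\Omega)\big).
\end{equation*}
\end{corollary}

\begin{remark}
For fixed $D$ and $\omega\to\infty$, the error is smaller than both terms. For fixed $\omega$ and $D\to\infty$, only the first term is significant.
\end{remark}

\textbf{Proof of Theorem~\ref{thm3}:}
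Constants may now depend on $D_0$, and $\nu\leq C\sqrt N$. For large $N$, Theorem~\ref{thm2} gives $\alpha_N=\sigma_N$. We use \eqref{crit} with $\sigma=\sigma^{(k)}$ and $A=x^{N-1}$. We write $X=X(p)$, $Z=Z(p)$ and $\eta=N^{-1/6}$.

\emph{Step 1: a first bound on $p$.}
Orthogonality to $(p-x)_+^N$ gives
\begin{equation}\label{one}
\int_0^p\phi_p^NG\leq\int_{-\infty}^0\phi_p^N|G| .
\end{equation}
Let $y=Z-N^{-1/2}\geq p/2$. The left side is at least $N^{-1/2}\phi_p(Z)^NG(y)/C$. By \eqref{laplace} and \eqref{Gbound}, the right side is at most $\phi_p(X)^NG(y)e^{Cp\sqrt N}$. Thus $h(p)\leq Cp/\sqrt N$. Since $h'\geq2$, we get $0.65\leq p\leq1$ and $h(p)\leq C/\sqrt N$.

\emph{Step 2: location of the zeros of $G$.}
Apply Lemma~\ref{lem:star} with $Y=2/\eta$, so that $\Lambda\leq CN^{7/12}\log N=o(N\eta^2)$. By \eqref{laplace}, for $t_j\geq-2/\eta$,
\begin{equation}\label{loc}
\int_{\{x<0,\ |x-X_j|\geq\eta\}}|a_j\beta_jH|\leq e^{-N^{2/3}/C}\int_{J_j}|HB| .
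\end{equation}
If $t_j\leq p-\eta$, the same bound holds for the integral over $x>0$, because either $t_j\leq0$ or $h(t_j)\leq-\eta$. We claim that
\begin{equation}\label{zeros}
|\mu_j-X_j|\leq\eta\qquad\text{whenever }-1/\eta\leq t_j\leq p-\eta .
\end{equation}

Suppose that $\mu_j>X_j+\eta$. Use (S2) with the knots $t_j,\ldots,t_k$ and the points $\mu_{j+1},\ldots,\mu_k$. Then $HB$ has one sign on $(-\infty,\mu_j)$. On $(\mu_j,\infty)$, only the knots $t_i\in(\mu_j,t_j]$ contribute, and they satisfy $t_i\geq-2/\eta$ and $X_i\leq X_j$. By \eqref{loc},
\begin{equation*}
\int_{\mu_j}^\infty|HB|\leq\frac12\int_{-\infty}^{\mu_j}|HB| ,
\end{equation*}
which contradicts $\int HB=0$.

Suppose that $\mu_j<X_j-\eta$. Use the knots $t_1,\ldots,t_j$ and the points $0,\mu_2,\ldots,\mu_{j-1}$. Now $HB$ has one sign on $(\mu_j,\infty)$, and $X_i\geq X_j$ for all these knots. So \eqref{loc} gives the same contradiction with the two half-lines exchanged. This proves \eqref{zeros}.

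\emph{Step 3: balance of the two maxima.}
Call $j$ \emph{far} if $t_j\leq p-21\eta$, and \emph{near} otherwise. If this splits the close pair, call both of its indices near. By \eqref{count}, the number $m$ of near indices and the far knots satisfy
\begin{equation}\label{sums}
m\leq CN^{5/12},\qquad \sum_{\rm far}\frac1{p-t_j}\leq CN^{7/12},\qquad \sum_{t_j<-1/\eta}\frac1{|t_j|}\leq CN^{5/12}.
\end{equation}
We have $X'(t)\geq1/7$ for $t\leq1$. So for far $j$, \eqref{zeros} and $\mu_j<t_j$ give $X_j\leq X-3\eta$ and $X-\mu_j\geq(p-t_j)/C$.

Split $G=G_{\rm n}G_{\rm f}$ into near and far factors, and let $\Psi=\phi_p^{N-1}|G_{\rm f}|$. Let $x_0$ be $X$ or $Z$. By \eqref{sums}, $|G_{\rm f}(x)|\leq G_{\rm f}(x_0)\exp(CN^{7/12}|x-x_0|)$ for all $x$. The corresponding lower bound holds for $|x-x_0|\leq N^{-1/2}$. Using \eqref{laplace}, and $(\log\phi_p)''\leq-2$ on $(0,p)$, we obtain
\begin{equation}\label{peak}
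\Psi(x)\geq e^{-CN^{1/6}}\Psi(x_0)\ \text{ if }|x-x_0|\leq N^{-1/2},\qquad \int_{xx_0>0}\Psi(x)e^{\sqrt N|x-x_0|}\dd x\leq e^{CN^{1/6}}\Psi(x_0).
\end{equation}
We claim that
\begin{equation}\label{Gamma}
\Gamma:=\log\frac{\Psi(Z)}{\Psi(X)}=O(N^{5/12}\log N).
\end{equation}

For $x<0<y$ we have $|G_{\rm n}(x)|\leq(1+|x|/y)^mG_{\rm n}(y)$. Inserting this and \eqref{peak} in \eqref{one} gives $\Gamma\leq CN^{5/12}$.

For the lower bound, take $B$ as in \eqref{balance}, and split it into its near and far terms, $B=B_{\rm n}+B_{\rm f}$. By \eqref{loc}, $\int_{X-\eta}^\infty|HB_{\rm f}|\leq M/2$. Hence
\begin{equation}\label{nearmass}
\int_0^p|HB_{\rm n}|\geq\frac M2,\qquad\int_{J_1}|HB_{\rm n}|\leq\frac{3M}2 .
\end{equation}
Choose $I\subset J_1$ of length $N^{-2}$, at distance at least $N^{-2}$ from the zeros of $G_{\rm n}$. Let $\xi$ minimize $|H|$ on $I$. For $0<x<p$ we have $|G_{\rm n}(x)/G_{\rm n}(\xi)|\leq N^{Cm}$. Lemma~\ref{lem:tech}, applied with the near knots only, then gives
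\begin{equation*}
|H(x)B_{\rm n}(x)|\leq N^{Cm}\,\frac{\Psi(x)}{\Psi(\xi)}\int_I|HB_{\rm n}| .
\end{equation*}
Integrating and using \eqref{peak} and \eqref{nearmass} yields $\Gamma\geq-CN^{5/12}\log N$. This proves \eqref{Gamma}.

\emph{Step 4: summation over the modes.}
By definition,
\begin{equation*}
\Gamma=(N-1)h(p)+\sum_{\rm far}\log\frac{Z-\mu_j}{X-\mu_j}.
\end{equation*}
Replacing $\mu_j$ by $X_j$ changes a term by $O(\eta/(p-t_j))$ if $t_j\geq-1/\eta$, and by $O(1/|t_j|)$ otherwise. By \eqref{sums}, the total change is $O(N^{5/12})$.

The points $X$ and $Z$ are the roots of $x^2+(1-p)x-p/2$. Evaluating this polynomial at $X(t)$ gives $(Z-X(t))(X-X(t))=(p-t)R(t)X'(t)$. As $Z-X=R(p)$, it follows that
\begin{equation*}
\log\frac{Z-X(t)}{X-X(t)}=\int_{p-t}^\infty\frac{R(p)}{yR(p-y)}\dd y,\qquad t<p .
\end{equation*}
Summing over the far indices gives
\begin{equation*}
\int_{21\eta}^\infty\frac{(n(y)-m)_+R(p)}{yR(p-y)}\dd y .
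\end{equation*}
Insert \eqref{count} and let $k\to\infty$. Then $p$ tends to $D(\tau_1-\sigma_N)/(2N)$, which we again call $p$, with $\tau_1=\max(\lambda_1,0)$. Dropping $m$ and the $O(1)$ term, and extending the integral down to $0$, costs $O(N^{5/12}\log N)$. After the substitution $y=pv^2$, \eqref{Gamma} becomes
\begin{equation*}
Nh(p)+2R(p)\,\frac L\pi\sqrt{\tau_1-\sigma_N}\int_0^\infty\frac{\mathrm{d}v}{R(p(1-v^2))}=O(N^{5/12}\log N).
\end{equation*}
The second term is $O(\sqrt N)$, so $p=\ell+O(N^{-1/2})$. Up to $O(1)$, we may therefore replace $Nh(p)$ by $2R(\ell)N(p-\ell)/\ell$, and $p$ by $\ell$ in the second term. Dividing by $2R(\ell)$ gives the theorem. \qed

\section{Illustration}\label{sec:ex}

Let $c$ be constant with $\vartheta=L\sqrt c\in(\pi,2\pi)$, so that $\lambda_1>0>\lambda_2$. By interlacing, $F''$ has at most one zero in $[0,\infty)$, and it is positive near $+\infty$. Hence $\sigma_1<0$ if and only if $F''(0)=2(D\chi(0)+\chi'(0))>0$. Here $\chi(s)=\sin(L\sqrt{c-s})/\sqrt{c-s}$. By Corollary~\ref{cor1}, PI regulation is possible exactly when
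\begin{equation*}
2cD<\vartheta\cot\vartheta-1 .
\end{equation*}

The example of \cite{LPT} has $c=1.25$, $L=2\pi$ and $D=1$. The first zeros of $F$ are $1$, $0.25$ and $0$, so $\sigma_1>0$ by Rolle's theorem. No PI controller driven by the error alone can regulate this plant. By Corollary~\ref{cor2}, the least order for a large rate $\omega$ is
\begin{equation*}
0.754\ldots(\omega+1)+4.94\ldots\sqrt{\omega+1}+O(\omega^{5/12}\log\omega).
\end{equation*}

\section{Conclusion}\label{sec:concl}

For every positive delay and every large odd order, a Pad\'e approximant of the inverse plant is a fastest linear time-invariant regulator of the Neumann trace. The optimal abscissa is a zero of an explicit Wronskian. At high rates, the number of states required by the delay grows linearly with the rate, and the number required by diffusion grows like its square root.

Several questions remain open. The Pad\'e regulator exists for $D=0$, but we have not proved its optimality there for $N\geq3$. In that regime the number of slow modes is no longer small compared with $N/\log N$, and our estimates do not apply. For even orders we only have the bounds given by the two neighbouring odd orders. Finally, the criterion studied here is the asymptotic rate. A root of multiplicity $2N+1$ is very sensitive to perturbations, so the results are best read as limits on what a design of a given order can achieve. The optimum under an additional robustness constraint is not determined here.

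\appendix[Technical lemma and proof of Lemma~\ref{lem:time}]

The following estimate uses the classical idea of eliminating the terms of an exponential sum one at a time. The knots and the basis $\beta_j$ are those of Section~\ref{sec:opt}.

\begin{lemma}\label{lem:tech}
Let $B=\sum_{j\in\mathcal J}a_j\beta_j$. Let $I$ be a closed interval of length $N^{-2}$, at distance at least $N^{-2}$ from the knots $t_j$, $j\in\mathcal J$. Suppose that $m\leq N$ of these knots lie to the right of $I$, all within distance $N$. Then, for each of these $m$ knots and for all $\xi\in I$ and $x\in\R$,
\begin{equation*}
|a_j\beta_j(x)|\leq N^{Cm}(1+|x-\xi|)\Big(\frac{(t_j-x)_+}{t_j-\xi}\Big)^{N-1}\int_I|B| .
\end{equation*}
\end{lemma}

\textbf{Proof:}
On $I$, $B$ is a polynomial of degree at most $N$. For such polynomials, Markov's inequality \cite{RS} reads $\max_I|q'|\leq2N^4\max_I|q|$. It also implies $\max_I|B|\leq N^C\int_I|B|$.

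The operator $(t-x)\partial_x+l$ maps $(t'-x)^l$ to $l(t'-t)(t'-x)^{l-1}$. Apply it with $l=N,N-1,\ldots$, where $t$ runs over the $m-1$ knots to the right of $I$ other than $t_j$. Each application multiplies the maximum on $I$ by at most $N^C$, and only the term at $t_j$ survives. If $j$ is not in the close pair, all differences $|t_j-t_i|$ are at least $N^{-2}$. Since $N^{-2}\leq t_j-\xi\leq N+1$, we obtain
\begin{equation}\label{coef}
|a_j|(t_j-\xi)^{N-1}\leq N^{Cm}\int_I|B| .
\end{equation}
For the close pair $j,j+1$, the coefficient of $(t_j-x)^N$ is $a_j/(t_j-t_{j+1})$. The small difference cancels, and \eqref{coef} holds for $j$. Now $0\leq\beta_i(x)\leq(N+|t_i-x|)(t_i-x)_+^{N-1}$ for all $i$. Subtracting the other terms from $B(\xi)$ thus gives \eqref{coef} for $j+1$ as well. The lemma follows from \eqref{coef} and the same bound on $\beta_j$. \qed

\textbf{Proof of Lemma~\ref{lem:time}:}
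An equilibrium with $e=0$ solves the Cauchy problem $y_e''+cy_e+d=0$, $y_e(0)=0$, $y_e'(0)=r$, together with $A_c\zeta_e=0$ and $C_c\zeta_e=y_e(L)$. As $y_e(L)\neq0$ for a suitable $d$, regulation requires $\det A_c=0$. The system
\begin{equation}\label{lin}
(sI-A_c)\zeta-B_ca=0,\qquad -C_c\zeta+\big(e^{Ds}\chi(s)-D_c\big)a=0
\end{equation}
has determinant $\Delta(s)$. Each zero of $\Delta$ thus gives a nonzero solution $e^{st}(a\varphi(\cdot,s),\zeta)$ of the loop with $r=0$ and $d=0$. Taking real and imaginary parts proves the second assertion.

Now let $\det A_c=0$ and $\alpha(\Delta)<-\omega$. Since $\Delta(0)\neq0$, $C_c$ does not vanish on $\ker A_c$. So the equilibrium exists, and we may assume that $r=0$ and $d=0$.

The boundary derivatives of the normalized eigenfunctions are $O(j)$, so the free output is $O(t^{-3/4})$ near $t=0$. By \eqref{weyl}, the input acts on the output through a smooth, exponentially bounded kernel. The loop is therefore a Volterra equation, with a unique locally integrable solution of exponential growth.

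Its Laplace transform satisfies $\hat y=\hat e\,\varphi+\tilde\varphi$, with $\tilde\varphi$ entire in $s$. The pair $(\hat\zeta,\hat e)$ solves \eqref{lin} with an entire right side. So $\hat y$, $\hat\zeta$ and $\hat e$ are holomorphic for $\Re s>\alpha(\Delta)$.

Choose $\omega'\in(\omega,-\alpha(\Delta))$ such that $-\omega'$ is not an eigenvalue. Let $e_0$ be the free output due to the modes $\lambda_j<-\omega'$. Then $e_0=O(t^{-3/4}e^{-\omega't})$, and $\hat e_0=O(|s|^{-1/4})$ on $\Re s\geq-\omega'$. Consider $\hat e-\hat e_0$, $\hat\zeta$, and the transforms of the finitely many remaining modes. By \eqref{weyl}, on this half-plane each has the form $\text{const}/(s+\omega'+1)+O((1+|s|)^{-5/4})$. Their inverse transforms are thus $O(e^{-\omega't})$, and so is $u$ for $t\geq1$. Finally, the input acts on the modes $\lambda_j<-\omega'$ through a kernel of $L^2(0,L)$ norm $O(t^{-3/4}e^{-\omega't})$. Their sum is therefore $O(e^{-\omega t})$. \qed

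\end{document}
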